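# Controlling Multiple Errors at the Chi-Square Rate with a PAC-Bayes Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Adams, Shawe-Taylor and Guedj bound the Kullback-Leibler divergence between the empirical and true probabilities of $M$ error types, uniformly over posteriors. With $m$ observations, their bound carries an overhead of about $\frac{M-1}{2}\ln m$. We replace it by $\frac{M-3}{2}\ln\frac{\kappa}{M}+O(M)$, where $\kappa$ is a budget for $\mathrm{KL}(Q\|P)+\ln(1/\delta)$. This holds when five error types have empirical probabilities bounded away from zero and $\kappa$ is at most about $m^{1/5}$. If all $M\ge5$ types are frequent and $M$ is fixed, the range extends to almost $m^{1/3}$. For fixed $M$, a matching lower bound shows that the overhead is optimal up to an additive constant. It equals the overhead of a union bound with exact chi-square tails, and lies below anything that exponential moments of the divergence can give. The proof rests on a new maximal inequality for mixture likelihood ratios, derived from coverings of convex bodies.

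## 1 Introduction

PAC-Bayes theory, which goes back to McAllester (1999), certifies a randomised predictor on the data used to train it. For a bounded scalar loss, the standard certificate is the kl inequality of Seeger (2002) and Maurer (2004). Adams, Shawe-Taylor and Guedj (2024) extended it to the probabilities of $M$ *error types*, such as the cells of a confusion matrix. Their main theorem states that, for $m\ge M$ and with probability at least $1-\delta$, every posterior $Q$ satisfies
$$
m\,\mathrm{kl}\big(\mathbf R_S(Q)\|\mathbf R_D(Q)\big)\le \mathrm{KL}(Q\|P)+\ln\frac1\delta+\ln\xi(m,M),\tag{1}
$$
where $\ln \xi(m,M)=\frac{M-1}{2}\ln\frac mM+O(M)$. We call this last term the *overhead*. With many error types it can be the largest term in the bound, so it is natural to ask how much of it is needed.

**A benchmark from Wilks' theorem.** For one fixed classifier that makes errors of all types, twice the left side of (1) is asymptotically $\chi^2_{M-1}$ (Wilks, 1938). Take $N$ classifiers with a uniform prior, and put $\kappa=\ln(N/\delta)$. A union bound with chi-square tails would give the upper $e^{-\kappa}$-quantile of $\frac12\chi^2_{M-1}$, which is
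$$
\kappa+\frac{M-3}{2}\ln\kappa+O_M(1).
$$
This calculation covers only point-mass posteriors. We prove that the same overhead suffices for general posteriors on arbitrary hypothesis classes, under conditions that can be checked on the sample.

**Relation to previous results.** The closest work is Adams et al. (2024), whose setting we keep. Several papers sharpen the underlying multinomial estimate. Mardia et al. (2020) improve the polynomial prefactor in the method of types. Agrawal (2020) proves $\mathbb E\,e^{tm\,\mathrm{kl}}\le(1-t)^{-(M-1)}$ for $0\le t<1$, and Guo and Richardson (2021) refine this for finite $m$. Such estimates can be inserted into the usual PAC-Bayes argument. However, the exponential moment converges to $(1-t)^{-(M-1)/2}$ as $m\to\infty$ (Agrawal, 2020), which limits that route. For fixed $M\ge5$ and large $m$, the overheads compare as follows, up to additive constants.

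| Method | Overhead |
|---|---|
| Adams et al. (2024) | $\frac{M-1}{2}\ln m$ |
| Agrawal's estimate, with $t$ tuned to $\kappa$ | $(M-1)\ln\kappa$ |
| Limiting exponential moment, with $t$ tuned to $\kappa$ | $\frac{M-1}{2}\ln\kappa$ |
| This paper, upper and lower bounds | $\frac{M-3}{2}\ln\kappa$ |

For scalar losses, Foong et al. (2021) showed that the generic PAC-Bayes theorem cannot recover exact binomial tails, and asked for techniques that can. Our result addresses the counterpart of their question for five or more error types, up to an additive constant.

We borrow three tools. The first is the method of mixtures on the simplex (Krichevsky and Trofimov, 1981), used for confidence sets by Ryu and Wornell (2024) and for scalar PAC-Bayes bounds by Jang et al. (2023). The second is a change of measure by a sum of likelihood ratios, in the spirit of Siegmund and Yakir (2000). The third is the covering theorem of Arya, da Fonseca and Mount (2024). The new step is to show that log-convexity saves two dimensions in a union bound over mixtures.

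**Outline.** Section 2 gives the setting. Section 3 states the upper bounds, and Section 4 proves the lower bound. Section 5 derives the upper bounds from a general maximal inequality, Proposition 5. Section 6 lists what remains open. Three lemmas are proved in the appendix.

## 2 Notation

Let $D$ be a distribution on $\mathcal X\times\mathcal Y$, let $S=(z_1,\dots,z_m)\sim D^m$, and let $E_1,\dots,E_M$ partition $\mathcal Y^2$. A hypothesis $h\in\mathcal H$ maps each input to a label or to a distribution over labels. For $z=(x,y)$, let $X_{h,j}(z)$ be the probability that $(\hat y,y)\in E_j$ when $\hat y\sim h(x)$. Thus $X_h(z)$ lies in the simplex $\triangle_M$. All maps are assumed jointly measurable. Put
$$
q_h=\frac1m\sum_{l=1}^mX_h(z_l),\qquad p_h=\mathbb E_DX_h,\qquad \mathbf R_S(Q)=\mathbb E_{h\sim Q}\,q_h,\qquad \mathbf R_D(Q)=\mathbb E_{h\sim Q}\,p_h .
$$
A prior $P$ on $\mathcal H$ and a level $\delta\in(0,1]$ are fixed before sampling, and
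$$
K(Q):=\mathrm{KL}(Q\|P)+\ln(1/\delta).
$$

We write $\mathrm{kl}(q\|p)=\sum_jq_j\ln(q_j/p_j)$. This function is jointly convex, does not increase when types are merged, and is at least $|\sqrt q-\sqrt p|^2$. Here $|\cdot|$ is the Euclidean norm and roots are taken coordinatewise. We also use the Donsker-Varadhan inequality $\mathbb E_Q F\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^{F}$. The letters $C,c$ denote positive constants that may change between lines. They are absolute unless a dependence is stated.

## 3 Main result

**Theorem 1.** *Let $M\ge5$, $m\ge M$, $\kappa\ge M$ and $\alpha\in(0,1]$. With probability at least $1-\delta$, the following holds simultaneously for all posteriors $Q$ such that $K(Q)\le\kappa$ and at least five coordinates of $\mathbf R_S(Q)$ are at least $\alpha$:*
$$
\mathrm{kl}\big(\mathbf R_S(Q)\|\mathbf R_D(Q)\big)\le\frac1m\left[\mathrm{KL}(Q\|P)+\ln\frac{\zeta}{\delta}\right],\tag{2}
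$$
*where, for an absolute constant $C$,*
$$
\zeta=\frac{C^M}{\alpha^4}\Big(\frac\kappa M\Big)^{\frac{M-3}{2}}\Big(1+\frac{\kappa^{5/2}\ln\kappa}{\sqrt m}\Big).
$$

The last factor is at most $2$ once $m\ge\kappa^5\ln^2\kappa$. The five frequent types may depend on $Q$ and $S$, and the other types may be rare or absent. Five well-populated diagonal cells of a confusion matrix are enough. Nothing is assumed about the true risks or about individual hypotheses.

When every type is frequent, we can allow a larger budget and fewer types.

**Theorem 2.** *Let $M\ge3$, $\kappa\ge M$, $\alpha\in(0,1]$, $\gamma>0$ and $m\ge\kappa^{3+\gamma}$. With probability at least $1-\delta$, inequality (2) holds simultaneously for all $Q$ such that $K(Q)\le\kappa$ and every coordinate of $\mathbf R_S(Q)$ is at least $\alpha$, with*
$$
\zeta=C_{M,\alpha,\gamma}\times\begin{cases}\kappa^{(M-3)/2},&M\ge5,\\ \kappa^{1/2}\ln^5\kappa,&M=4,\\ \kappa^{1/4}\ln^5\kappa,&M=3.\end{cases}
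$$

Both theorems change only the radius of the kl ball in (1). The simultaneous bounds of Adams et al. on all weightings of the error types therefore carry over with the new radius. For an iterated logarithm, one can also avoid choosing $\kappa$ and $\alpha$ in advance.

**Corollary 3.** *Let $m\ge M\ge5$. For a posterior $Q$, let $\alpha$ be the fifth largest coordinate of $\mathbf R_S(Q)$, and put $K_*=M+K(Q)+\ln(1/\alpha)$. With probability at least $1-\delta$, every $Q$ satisfies*
$$
m\,\mathrm{kl}\big(\mathbf R_S(Q)\|\mathbf R_D(Q)\big)\le K(Q)+\frac{M-3}2\ln\frac{K_*}M+2\ln\ln K_*+5\ln\frac1\alpha+\ln\Big(1+\frac{K_*^{5/2}\ln K_*}{\sqrt m}\Big)+CM .
$$

*Proof.* For all $i\ge1$ and $j\ge2$, apply Theorem 1 with threshold $2^{-i}$, budget $2^jM$ and level $\delta_{ij}=\delta2^{-i}j^{-2}$. These levels sum to less than $\delta$. If $K_*<\infty$, select $2^{-i}\in(\alpha/2,\alpha]$ and $2^jM\in[4K_*,8K_*)$. Then
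$$
\mathrm{KL}(Q\|P)+\ln(1/\delta_{ij})\le K_*+2\ln j\le2^jM,
$$
so the corresponding bound applies to $Q$. Finally, $j\le C\ln K_*$. ∎

## 4 Construction of a matching lower bound

**Theorem 4.** *There is an absolute constant $C_1$ with the following property. Let $M\ge3$, $N\in\mathbb N$ and $\delta\le1/2$. Suppose $\kappa:=\ln(N/\delta)\ge C_1M$ and $m\ge\kappa^3$. There is a learning problem in which, with probability greater than $\delta$, some $Q$ has $K(Q)=\kappa$, has all empirical probabilities at least $1/(2M)$, and satisfies*
$$
m\,\mathrm{kl}\big(\mathbf R_S(Q)\|\mathbf R_D(Q)\big)\ge\kappa+\frac{M-3}2\ln\frac\kappa M-C_1M .
$$

So for $\alpha=1/(2M)$ and $m\ge\kappa^5\ln^2\kappa$, the overhead of Theorem 1 is optimal up to $O(M)$. The overhead of Theorem 2 is optimal up to an additive constant for each $M\ge5$, and up to $O(\ln\ln\kappa)$ for $M=4$.

*Proof.* Let $x$ be uniform on $\{1,\dots,M\}^N$, let $h_i(x)=x_i$, and let the error type be the predicted label. Take $P$ uniform on $h_1,\dots,h_N$. Each point mass has $K(Q)=\kappa$. The count vectors of the $N$ hypotheses are independent multinomials with uniform parameter $p$.

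Put $d=M-1$ and fix $t\in[\kappa/2,2\kappa]$. The points $w=k-mp$, with $k\in\mathbb Z^M$ and $\sum_j k_j=m$, form a translated lattice in the hyperplane $\sum_j w_j=0$. Its Voronoi cells have volume $\sqrt M$ and radius at most $\sqrt M$. Let $\mathcal K$ be the set of $k$ whose cell meets the shell $t\le M|w|^2/(2m)\le t+1$. Comparing volumes gives
$$
\#\mathcal K\ge\frac{(2\pi m/M)^{d/2}\,t^{d/2-1}}{\sqrt M\,\Gamma(d/2)} .
$$
For $k\in\mathcal K$ and $C_1$ large, we have $|w|\le C\sqrt{m\kappa/M}\le m/(2M)$, so every $k_j/m\ge1/(2M)$. Taylor expansion and $m\ge\kappa^3$ give
$$
m\,\mathrm{kl}(k/m\|p)=\frac{M|w|^2}{2m}+O\Big(\frac{M^2|w|^3}{m^2}\Big)=t+O(M).
$$
By Stirling's formula and the AM-GM inequality, $k$ has probability at least
$$
e^{-M}\sqrt M\,(2\pi m/M)^{-d/2}e^{-m\,\mathrm{kl}(k/m\|p)}.
$$
Since $\Gamma(d/2)\le M^{d/2-1}$, the set $\mathcal K$ has probability at least $e^{-C_2M}(t/M)^{(M-3)/2}e^{-t}$ for an absolute $C_2$.

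Choose $t=\kappa+\frac{M-3}2\ln\frac\kappa M-(C_2+1)M$, which lies in $[\kappa/2,2\kappa]$ for $C_1$ large. Then $\mathcal K$ has probability at least $2e^{-\kappa}=2\delta/N$. Some hypothesis therefore has its counts in $\mathcal K$ with probability at least $1-e^{-2\delta}>\delta$. Take $Q$ to be the point mass on it. ∎

## 5 Proof of the main bound

The argument has three parts. We first prove a maximal inequality for a $d$-parameter family of mixtures. We then record a coarse bound that locates $\mathbf R_D(Q)$. Finally, we build a family of mixtures whose maximum controls the divergence.

### 5.1 A maximal inequality

For $d\ge2$ and $R\ge1$, define
$$
(\beta,V)=\begin{cases}\big(8,\ R^{d-2}\big),&d\ge4,\\ \big(8+\ln R,\ (8+\ln R)^4R^{(d-1)/2}\big),&d=2,3.\end{cases}\tag{3}
$$

**Proposition 5.** *Let $R\in\mathbb N$, and partition $\Theta=[-R,R)^d$ into half-open unit cubes $I_i$. Let $\Pi$ be a measure of mass at most one on a space $\mathcal G$. For $g\in\mathcal G$ and $\theta\in\Theta$, let $f_{g,\theta}$ be a probability density with respect to $D$. Suppose that, for some $\varepsilon\in[1/m,1]$ and $\tau>0$:*

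1. *$f_{g,\theta}(z)=f_{g,0}(z)+\phi_g(\theta)\cdot v_g(z)$, where $v_g$ is $\mathbb R^d$-valued and $\phi_g:\Theta\to\mathbb R^d$ multiplies all distances by factors in $[1/2,2]$;*
2. *$|f_{g,\theta}-f_{g,0}|\le\varepsilon f_{g,0}$;*
3. *$\mathbb E_D(\sqrt{f_{g,\theta}}-1)^2\le\tau$.*

*Put $W_i=\int_{I_i}\int\prod_{l=1}^mf_{g,\theta}(z_l)\,\Pi(dg)\,d\theta$. Then, for all $t>0$ and with $k=1$,*
$$
\mathbb P\big(\max_iW_i>t\big)\le\frac{C_{d,k}\,\beta}{t}\Big[V+R^d(\beta^2m\varepsilon\tau)^k\Big].\tag{4}
$$
*If $(\sqrt{f_{g,\theta}}-1)^2\le\tau$ everywhere, then (4) holds for every $k\in\mathbb N$.*

Each $W_i$ has mean at most one, so a union bound gives $(2R)^d/t$. For $d\ge4$, the main term of (4) is smaller by a factor of order $R^2$. The saving comes from the following geometric lemma, proved in Appendix A.1.

**Lemma 6.** *Let $B\subset\mathbb R^d$ be compact and convex, with diameter at most $2R$. Let $A_i$ be finitely many disjoint Borel sets of diameter at most $1$. Let $F_i:B\to[0,1]$ be log-convex, with $\sum_iF_i\le1$. Then, with $\beta,V$ as in (3),*
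$$
\sum_i\int_{A_i\cap B}F_i(w)^{1-1/\beta}\,dw\le C_dV .
$$

The next lemma, proved in Appendix A.2, lets us replace part of the sample by its average effect. This is what produces log-convex functions.

**Lemma 7.** *Let $z_1,\dots,z_n$ be i.i.d. For a function $\psi\ge-1$ with $\mathbb E\psi^2\le\sigma$, put*
$$
G_\psi=e^{-2n\mathbb E\psi}\prod_{l=1}^n(1+\psi(z_l))^2 .
$$
*Let $G$ be an average of such variables under a fixed probability measure on $\psi$. Then, for $\beta\ge1$ and $k=1$,*
$$
\mathbb P(|\ln G|>1/\beta)\le C_k(\beta^2n\sigma)^k .
$$
*If every $\psi$ satisfies $\psi^2\le\sigma$ everywhere, this holds for every $k\in\mathbb N$.*

*Proof of Proposition 5.* Constants may depend on $d$ and $k$.

**Change of measure.** Put $Y=\sum_i(W_i/t)^\beta$. Let $\mathbb E_{g,\theta}$ denote expectation when the sample is i.i.d. with density $f_{g,\theta}$. Expanding one factor of $W_i$ gives
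$$
\mathbb P(\tfrac12<Y\le1)\le2\,\mathbb E[Y\mathbf 1_{Y\le1}]=\frac2t\int\sum_i\int_{I_i}\mathbb E_{g,\theta}\big[(W_i/t)^{\beta-1}\mathbf 1_{Y\le1}\big]\,d\theta\,\Pi(dg).\tag{5}
$$

**Splitting the sample.** Fix $g$, and let $H$ be the closed convex hull of $\phi_g(\Theta)$. For $w\in H$, assumptions 1 and 2 show that
$$
\rho_w=f_{g,0}+\varepsilon^{-1}w\cdot v_g
$$
is a probability density with $\rho_w\le2f_{g,0}$. Moreover,
$$
f_{g,\theta}=(1-\varepsilon)f_{g,0}+\varepsilon\rho_{\phi_g(\theta)} .
$$
We may therefore generate the sample as follows. Mark each position independently with probability $\varepsilon$. Draw the unmarked points from $f_{g,0}$ and the marked points from $\rho_{\phi_g(\theta)}$. Let $\mathcal F$ record the marks and the unmarked points, and let $n$ be the number of marks. The law of $\mathcal F$ does not depend on $\theta$.

Condition on $\mathcal F$. Put $\psi_{g',\theta'}=(\sqrt{f_{g',\theta'}}-1)\mathbf 1\{f_{g,0}\le4\}$, so that $\mathbb E_{\rho_w}\psi_{g',\theta'}^2\le8\tau$. Define
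$$
\widetilde W_i(w)=\int_{I_i}\int\exp\big(2n\,\mathbb E_{\rho_w}\psi_{g',\theta'}\big)\prod_{l\text{ unmarked}}f_{g',\theta'}(z_l)\;\Pi(dg')\,d\theta',
$$
and put $\widetilde Y(w)=\sum_i(\widetilde W_i(w)/t)^\beta$. The exponents are uniformly bounded and affine in $w$. The integral of the product is finite almost surely under $D$, and hence also under $f_{g,0}$. So each $\widetilde W_i$ is almost surely finite, continuous and log-convex on $H$, where we allow the zero function.

**Comparison with $\widetilde W_i$.** Fix $\theta$ and put $w=\phi_g(\theta)$. Call an index $i$ *good* if
$$
e^{-1/\beta}\widetilde W_i(w)\le W_i\le e^{1/\beta}\widetilde W_i(w).
$$
Since $f\le4(\sqrt f-1)^2$ for $f\ge4$, the probability that some marked point has $f_{g,0}>4$ is at most $8n\tau$. Under the pointwise hypothesis, this probability is zero unless $n\tau>1$. Off this event, $W_i=\widetilde W_i(w)G$, with $G$ as in Lemma 7 and $\sigma=8\tau$. Thus each index fails to be good with conditional probability at most
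$$
\lambda_n:=C(\beta^2n\tau)^k .
$$
By Markov's inequality, the indices that are not good carry more than half of $\widetilde Y(w)$ with probability at most $2\lambda_n$. Otherwise $Y\ge\widetilde Y(w)/(2e)$. Since $W_i\le t$ on $\{Y\le1\}$, we obtain
$$
\mathbb E_{g,\theta}\big[(W_i/t)^{\beta-1}\mathbf 1_{Y\le1}\,\big|\,\mathcal F\big]\le e\,\big(\widetilde W_i(w)/t\big)^{\beta-1}\mathbf 1\{\widetilde Y(w)\le2e\}+3\lambda_n .\tag{6}
$$

**Integration.** Apply Lemma 6, after dividing lengths by $2\sqrt d$, to
$$
B=\{w\in H:\widetilde Y(w)\le2e\},\qquad A_i=\phi_g(I_i),\qquad F_i=\frac{(\widetilde W_i/t)^\beta}{2e}.
$$
The set $B$ is convex because $\widetilde Y$ is convex. The substitution $w=\phi_g(\theta)$ costs a factor at most $2^d$. Hence the right side of (6), integrated over $I_i$ and summed over $i$, is at most $C(V+R^d\lambda_n)$. As $n$ is binomial with mean $m\varepsilon\ge1$, we have $\mathbb En^k\le C(m\varepsilon)^k$. So (5) gives
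$$
\mathbb P(\tfrac12<Y\le1)\le\frac Ct\big[V+R^d(\beta^2m\varepsilon\tau)^k\big].
$$
If $\max_iW_i>t$, then $2^{-j}Y\in(\frac12,1]$ for some $j\ge1$. Apply the last display with $2^{j/\beta}t$ in place of $t$, and use $\sum_{j\ge1}2^{-j/\beta}\le2\beta$. ∎

### 5.2 A coarse bound

The types that are not frequent are handled by a localised Krichevsky-Trofimov mixture. This step is standard in nature, and we prove the form we need in Appendix A.3.

**Lemma 8.** *Let $1\le L\le m$, $\nu=(L-1)/2$, $s\in(0,1)$ and $p\in\triangle_L$. There is a measure $\Pi_p$ on $\triangle_L$, of mass at most one and depending measurably on $p$, such that for all $q\in\triangle_L$,*
$$
\int e^{-m\,\mathrm{kl}(q\|r)}\,\Pi_p(dr)\ge\tfrac12(s/6)^\nu e^{-sL/2}\,e^{-sm\,\mathrm{kl}(q\|p)},\tag{7}
$$
*and*
$$
\int e^{sm|\sqrt r-\sqrt p|^2/2}\,\Pi_p(dr)\le2^\nu .\tag{8}
$$

From now on $m,\kappa\ge M\ge3$ and $s=M/(2\kappa)$. In the densities defined below, a fraction with zero denominator is read as $1$. By Fubini's theorem, almost surely and for $P$-almost every $h$, we have $q_{h,j}=0$ whenever $p_{h,j}=0$. We work on this event.

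**Corollary 9.** *With probability at least $1-\delta/3$, every $Q$ with $K(Q)\le\kappa$ satisfies*
$$
m\,\mathrm{kl}\big(\mathbf R_S(Q)\|\mathbf R_D(Q)\big)\le\mathbb E_Q\,m\,\mathrm{kl}(q_h\|p_h)\le\min\Big\{8\kappa,\ K(Q)+\frac{M-1}2\ln\frac\kappa M+7M\Big\}.\tag{9}
$$

*Proof.* The first inequality is convexity. For $r\in\triangle_M$, the function $f_{h,r}=\sum_jr_j\frac{X_{h,j}}{p_{h,j}}$ is a density with respect to $D$. Concavity of the logarithm gives
$$
\sum_l\ln f_{h,r}(z_l)\ge m\,\mathrm{kl}(q_h\|p_h)-m\,\mathrm{kl}(q_h\|r).
$$
The variable $\iint\prod_lf_{h,r}(z_l)\,\Pi_{p_h}(dr)P(dh)$ has mean at most one. Markov's inequality, (7) and Donsker-Varadhan therefore give, with probability at least $1-\delta/3$,
$$
(1-s)\,\mathbb E_Q\,m\,\mathrm{kl}(q_h\|p_h)\le T:=K(Q)+\ln6+\frac{M-1}2\ln\frac{12\kappa}M+\frac M4 .
$$
Here $T\le4\kappa$ and $s\le1/2$. Hence $T/(1-s)\le T+2sT\le T+4M$, which gives both bounds. ∎

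### 5.3 Proof of Theorems 1 and 2

Take $d=4$ for Theorem 1 and $d=M-1$ for Theorem 2. We may assume that
$$
\kappa\le c_d\,\alpha m\tag{10}
$$
for a small constant $c_d$. Indeed, suppose (10) fails. In Theorem 1 we then have $\alpha^{-4}\kappa^{5/2}\ln\kappa/\sqrt m\ge c\kappa$. In Theorem 2, $\kappa$ is then bounded in terms of $M$ and $\alpha$. In both cases (9) already gives the result.

**The mixtures.** Put $R=\lceil15\sqrt{\kappa/\alpha}\,\rceil$ and $\varepsilon=3R/\sqrt m$. Then $\varepsilon\ge1/m$, and (10) makes $\varepsilon$ as small as we wish in terms of $d$. Fix a set $J$ of $d+1$ types, labelled $1,\dots,d+1$. A subscript $J$ denotes a sum over these types. A bar denotes the vector obtained by merging them, which lies in $\triangle_L$ with $L=M-d$.

Let $g=(h,r)$ with $r\in\triangle_L$, and let $\Pi(dg)=P(dh)\Pi_{\bar p_h}(dr)$. For $\theta\in\Theta$, set $a_j=1+\theta_j/\sqrt m$ for $j\le d$, and $a_{d+1}=1$. Define the density
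$$
f_{g,\theta}=r_J\,\frac{\sum_{j\in J}a_jX_{h,j}}{\sum_{j\in J}a_jp_{h,j}}+\sum_{j\notin J}r_j\frac{X_{h,j}}{p_{h,j}},
$$
where $r_J$ is the merged coordinate of $r$.

We check the assumptions of Proposition 5. If $p_{h,J}>0$, put $b=(p_{h,j}/p_{h,J})_{j\le d}$. Then $f_{g,\theta}=f_{g,0}+\phi_g(\theta)\cdot v_g$, with
$$
\phi_g(\theta)=\frac{\theta}{1+b\cdot\theta/\sqrt m},\qquad v_{g,j}=\frac{r_J\,(X_{h,j}-b_jX_{h,J})}{\sqrt m\,p_{h,J}} .
$$
The derivative of $\phi_g$ is within $C\sqrt d\,\varepsilon\le1/2$ of the identity on the convex set $\Theta$, so assumption 1 holds. If $p_{h,J}=0$, take $\phi_g(\theta)=\theta$ and $v_g=0$. Assumption 2 holds because $|a_j-1|\le\varepsilon/3$.

The Markov kernel $j\mapsto(\bar X_{h,j}/\bar p_{h,j})D$ sends $r$ to $f_{g,0}D$ and $\bar p_h$ to $D$. Data processing for the Hellinger distance, together with assumption 2, gives
$$
\mathbb E_D\big(\sqrt{f_{g,\theta}}-1\big)^2\le2\varepsilon^2+2\big|\sqrt r-\sqrt{\bar p_h}\big|^2 .\tag{11}
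$$

**A lower bound on $\max_iW_i$.** Work on the event of Corollary 9. Let $K(Q)\le\kappa$, write $q=\mathbf R_S(Q)$ and $p=\mathbf R_D(Q)$, and suppose that $q_j\ge\alpha$ for all $j\in J$. We claim that
$$
m\,\mathrm{kl}(q\|p)\le\mathrm{KL}(Q\|P)+\ln\max_iW_i+\frac{M-d-1}2\ln\frac\kappa M+CM .\tag{12}
$$
To prove this, define
$$
\Phi_\theta(q,p)=\sum_{j\in J}q_j\ln a_j+q_J\ln\frac{q_J}{\sum_{j\in J}a_jp_j}+\sum_{j\notin J}q_j\ln\frac{q_j}{p_j},
$$
which is jointly convex in $(q,p)$. Concavity of the logarithm gives
$$
\sum_l\ln f_{g,\theta}(z_l)\ge m\Phi_\theta(q_h,p_h)-m\,\mathrm{kl}(\bar q_h\|r).
$$
Exponentiate and integrate in $r$ using (7). Then apply Donsker-Varadhan and Jensen's inequality. By (9), $s\,\mathbb E_Q\,m\,\mathrm{kl}(\bar q_h\|\bar p_h)\le4M$. So for every $\theta\in\Theta$,
$$
\ln\int\prod_lf_{g,\theta}(z_l)\,\Pi(dg)\ge m\Phi_\theta(q,p)-\mathrm{KL}(Q\|P)-\frac{M-d-1}2\ln\frac\kappa M-CM .\tag{13}
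$$

Also by (9), $|\sqrt{p_j/q_j}-1|\le\sqrt{8\kappa/(\alpha m)}$ for $j\in J$. Define $\theta^*$ by $a_j^*=(q_j/p_j)/(q_{d+1}/p_{d+1})$. By (10), $|\theta_j^*|\le5\sqrt{8\kappa/\alpha}<R$, so $\theta^*\in\Theta$. Substitution shows that $\Phi_{\theta^*}(q,p)=\mathrm{kl}(q\|p)$ and that the gradient in $\theta$ vanishes at $\theta^*$.

The middle term of $\Phi_\theta$ is convex in $\theta$, and $a_j\ge1/2$. Hence the Hessian of $m\Phi_\theta(q,p)$ is at least $-4\,\mathrm{diag}(q_1,\dots,q_d)$. It follows that $m\Phi_\theta(q,p)\ge m\,\mathrm{kl}(q\|p)-2$ on the unit cube containing $\theta^*$. Exponentiating (13) and integrating over that cube proves (12).

**Conclusion of Theorem 1.** Here $d=4$. Split $\Pi=\Pi'+\Pi''$, where $\Pi'$ is the restriction to
$$
\big\{m|\sqrt r-\sqrt{\bar p_h}|^2\le4\kappa\ln\kappa\big\},
$$
and write $W_i=W_i'+W_i''$ accordingly. By (8), $\Pi''$ has mass at most $2^{M/2}\kappa^{-M}\le1/\kappa$. Therefore
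$$
\mathbb E\sum_iW_i''\le(2R)^4/\kappa\le C\kappa/\alpha^2 .
$$
By (11), Proposition 5 applies to $\Pi'$ with $\tau=C\kappa\ln\kappa/(\alpha m)$. Combining it with Markov's inequality for $\sum_i W_i''$ gives
$$
\mathbb P\big(\max_iW_i>t\big)\le\frac{C\kappa}{t\,\alpha^4}\Big(1+\frac{\kappa^{5/2}\ln\kappa}{\sqrt m}\Big).
$$
Choose $t$ to make the right side equal to $\delta/(2M^5)$, and take a union bound over the at most $M^5$ sets $J$. Together with the event of Corollary 9, the failure probability is less than $\delta$. Inserting $\max_iW_i\le t$ into (12) gives (2), with the powers of $M$ absorbed into $C^M$. ∎

**Conclusion of Theorem 2.** Constants may now depend on $M,\alpha,\gamma$. Here $L=1$ and $f_{g,0}=1$, so $(\sqrt{f_{g,\theta}}-1)^2\le\tau:=\varepsilon^2$ everywhere. Moreover,
$$
m\varepsilon\tau=27R^3/\sqrt m\le C\kappa^{-\gamma/2}.
$$
Fix an integer $k>d/\gamma$. Since $R\le C\sqrt\kappa$ and $\beta\le C\ln\kappa$, we have $R^d(\beta^2m\varepsilon\tau)^k\le C$. Proposition 5 gives $\max_iW_i\le C\beta V/\delta$ with probability at least $1-\delta/2$. Now use (12), in which $M-d-1=0$, and read off $\beta V$ from (3). ∎

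## 6 Perspectives

With five frequent error types and a moderate budget, uniformity over posteriors costs no more than choosing among independent classifiers, up to $O(M)$ in the overhead.

The result has limits. We have not optimised or evaluated the constants, so we do not claim a numerical gain at the sample sizes used by Adams et al. We obtain the sharp overhead only for budgets up to almost $m^{1/3}$, and our bounds do not improve on (1) when $\kappa$ is comparable to $m$. For $M=4$ a gap of $O(\ln\ln\kappa)$ remains. For $M=3$ we show only that the best coefficient of $\ln\kappa$ lies in $[0,1/4]$. We also do not know whether the frequency condition, or the iterated logarithm in Corollary 3, can be removed.

## A Proofs

### A.1 Proof of Lemma 6

Constants here depend on $d$. We use the following result of Arya, da Fonseca and Mount (2024).

> Let $\Omega\subset\mathbb R^d$ be a convex body with centroid at the origin, and let $\eta\in(0,1]$. Then $\Omega$ is covered by at most $C_d\,\eta^{-(d-1)/2}$ convex bodies, each of which lies in $(1+\eta)\Omega$ after dilation by $2$ about its own centroid.

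We may assume that $B$ has positive volume and centroid $0$. For $\eta\le1/2$, apply the theorem to $\Omega=(1-\eta)B$, noting that $(1+\eta)\Omega\subset B$.

Let $T$ be one of the covering bodies, with centroid $o$, and put $U=(T-o)\cap(o-T)$. Then $T+U\subset B$. Minkowski's centroid inclusion $o-T\subset d(T-o)$ gives $T-o\subset dU$. By a packing argument, $T$ is covered by at most $C\beta^d$ sets $w+U/\beta$ with $w\in T$. Each of these lies in $(1-1/\beta)w+B/\beta$. We conclude that $(1-\eta)B$ is covered by at most $C\beta^d\eta^{-(d-1)/2}$ sets of the form
$$
(1-1/\beta)w_j+B/\beta,\qquad w_j\in B.\tag{14}
$$
On such a set, log-convexity and $F_i\le1$ give $F_i\le F_i(w_j)^{1-1/\beta}$. Hence $F_i^{1-1/\beta}\le F_i(w_j)^{1-2/\beta}$ there.

Consider the shell $B_\eta=(1-\eta)B\setminus(1-2\eta)B$. It satisfies
$$
\mathrm{vol}(B_\eta)\le C\eta R^d,\qquad \mathrm{vol}(A_i\cap B_\eta)\le C\min(1,\eta R).
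$$
For the second estimate, note that $B_\eta$ lies within distance $2\eta R$ of the convex set $(1-2\eta)B$. Each positive level set of the distance to that set is a convex surface, so its part inside a unit ball has area at most $C$. The coarea formula then gives the bound $C\eta R$.

Partition $B_\eta$ into Borel pieces $T_j$, with $T_j$ contained in the $j$th set of (14). Put $\omega_{ij}=\mathrm{vol}(A_i\cap T_j)$. Hölder's inequality and $\sum_iF_i(w_j)\le1$ give
$$
\begin{aligned}
\sum_i\int_{A_i\cap B_\eta}F_i^{1-1/\beta}
&\le\Big(\sum_{i,j}\omega_{ij}\Big)^{2/\beta}\Big(\sum_{i,j}\omega_{ij}F_i(w_j)\Big)^{1-2/\beta}\\
&\le C\,(\eta R^d)^{2/\beta}\Big(\beta^d\eta^{-(d-1)/2}\min(1,\eta R)\Big)^{1-2/\beta}.
\end{aligned}\tag{15}
$$
We sum over $\eta=\frac12,\frac14,\dots,\eta_0$, where $\eta_0\in[\frac12R^{-2},R^{-2})$. The remaining set $B\setminus(1-\eta_0)B$ has volume at most $CR^{d-2}\le CV$.

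If $d\ge4$, then $\beta=8$, and (15) is at most
$$
CR^{d-2}(\eta R^2)^{\frac14-\frac{3(d-3)}8}\le CR^{d-2}(\eta R^2)^{-1/8}.
$$
These terms sum to at most $CR^{d-2}$.

If $d\in\{2,3\}$, then $(\eta R^d)^{2/\beta}\le C$ and $\eta^{-(d-1)/2}\min(1,\eta R)\le R^{(d-1)/2}$. There are at most $C\beta$ shells, so the sum is at most $C\beta^4R^{(d-1)/2}$. ∎

### A.2 Proof of Lemma 7

We may assume that $n\ge1$ and $n\sigma\le1/4$, since otherwise the claim is trivial. Write $\mu=\mathbb E\psi$, so that $\mu^2\le\sigma$. Then
$$
\mathbb E\sqrt{G_\psi}=\big((1+\mu)e^{-\mu}\big)^n\ge(1-\mu^2)^n\ge1-n\sigma,
$$
and
$$
\mathbb EG_\psi=\big((1+2\mu+\mathbb E\psi^2)e^{-2\mu}\big)^n\le e^{n\sigma}.
$$
Hence $\mathbb E(\sqrt{G_\psi}-1)^2\le4n\sigma$. The function $x\mapsto(\sqrt x-1)^2$ is convex, so the same bound holds for $G$. If $|\ln G|>1/\beta$, then $|\sqrt G-1|\ge1/(4\beta)$. Markov's inequality proves the case $k=1$.

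Now suppose $\psi^2\le\sigma$ everywhere. Since $|\ln(1+x)-x|\le x^2$ for $|x|\le1/2$,
$$
|\ln G_\psi|\le2\Big|\sum_l(\psi(z_l)-\mu)\Big|+2n\sigma .
$$
By Hoeffding's lemma, the centred sum is sub-Gaussian with variance proxy $n\sigma$. The inequality $|e^x-1|\le|x|e^{|x|}$ and Cauchy-Schwarz give $\mathbb E|G_\psi-1|^{2k}\le C_k(n\sigma)^k$. Convexity transfers this bound to $G$, and Markov's inequality finishes the proof. ∎

### A.3 Proof of Lemma 8

For $L=1$, take the unit point mass. Otherwise write $r_j=u_j^2$, where $u$ ranges over the nonnegative part of the unit sphere in $\mathbb R^L$. With $du$ denoting surface measure, let $\Pi_p$ be the image of
$$
2^{-1/2}(sm/\pi)^\nu e^{-sm|u-\sqrt p|^2}\,du .
$$
Use polar coordinates about $\sqrt p$, with chord length $\ell=|u-\sqrt p|\le\sqrt2$ as the radius. The surface element is $(1-\ell^2/4)^{(L-3)/2}\le\sqrt2$ times the volume element of $\mathbb R^{L-1}$. Gaussian integration then gives both the mass bound and (8).

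For (7), put $k=mq$. We use the standard estimates
$$
\sqrt\pi\,(x/e)^x\le\Gamma(x+\tfrac12)\le\sqrt{2\pi}\,(x/e)^x\quad(x\ge0),\qquad\Gamma(x+\tfrac12)\le\sqrt x\,\Gamma(x)\quad(x>0).
$$
Dirichlet's integral, $(1+\nu/m)^m\le e^\nu$ and $\nu\le m/2$ give
$$
\int e^{-m\,\mathrm{kl}(q\|r)}\,du=\frac{\prod_j\Gamma(k_j+\frac12)}{4^\nu\,\Gamma(m+\frac L2)\prod_jq_j^{k_j}}\ge\frac1{\sqrt2}\Big(\frac\pi{4(m+\nu)}\Big)^\nu\ge\frac1{\sqrt2}\Big(\frac\pi{6m}\Big)^\nu .\tag{16}
$$
Under the probability measure proportional to this integrand,
$$
\mathbb Eu_j=\frac{\Gamma(k_j+1)}{\Gamma(k_j+\frac12)}\cdot\frac{\Gamma(m+\frac L2)}{\Gamma(m+\frac{L+1}2)}\ge\sqrt{\frac{k_j}{m+L/2}}\ge\sqrt{q_j}\Big(1-\frac L{4m}\Big).
$$
Consequently
$$
\mathbb E|u-\sqrt p|^2\le|\sqrt q-\sqrt p|^2+\frac L{2m}\le\mathrm{kl}(q\|p)+\frac L{2m}.
$$
Jensen's inequality gives $\mathbb Ee^{-sm|u-\sqrt p|^2}\ge e^{-sm\,\mathrm{kl}(q\|p)-sL/2}$. Multiplying by (16) and by $2^{-1/2}(sm/\pi)^\nu$ proves (7). ∎
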